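\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{tabularx}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problemdef}[3]{
\begin{center}\fbox{
\begin{minipage}{0.95\textwidth}
\noindent\underline{#1}\vspace{5pt}\\
\setlength{\tabcolsep}{3pt}
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & #2 \\
\textbf{Question:} & #3
\end{tabularx}
\end{minipage}}
\end{center}}
\newcommand{\probnamelong}{\textsc{Constructive Bribery for Challenge the Champ Tournaments}\xspace}
\newcommand{\probname}{CBCCT\xspace}
\newcommand{\PK}{\textsc{Product Knapsack}\xspace}
\newcommand{\EC}{\textsc{Sized Exact Cover}\xspace}

\title{A Short Proof of the Hardness of Bribery in Challenge~the~Champ~Tournaments}
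\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{challenge the champ tournament}, the initial champ wins only by beating every other player in turn. Each challenger accepts certain bribes, which raise the probability that this challenger loses. Chaudhary, Molter, and Zehavi [IJCAI 2024; JAIR 2025] proved that deciding whether a given budget buys the champ a given winning probability is weakly NP-hard, and W[1]-hard when parameterized by the number of players. Their proof passes through the product knapsack problem, power series estimates for logarithms, and color coding.

We prove this theorem by one direct reduction from exact cover, whose analysis comes down to the inequality $B^3<B^3+1$. As in the original theorem, numbers are encoded in binary. The reduction makes all challengers identical, and the same numbers show that product knapsack is W[1]-hard in the number of packed items. We also give one short proof of both algorithmic theorems of Chaudhary et al. If an instance has $d$ distinct bribe values, or $d$ distinct probability values, it solves the instance in time $d^{O(d)}$ times a polynomial, where the earlier bound was double-exponential in~$d$.
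\end{abstract}

\section{Introduction}

A challenge the champ tournament is played by a title holder and a queue of challengers. The challengers enter one at a time, and the winner of each match holds the title for the next. The initial champ thus has to win every match, so its chance of success is a \emph{product} of probabilities. Someone who tries to improve this chance by bribery pays a \emph{sum} of prices. The difficulty in analyzing the problem is to relate the product to the sum with numbers of polynomial length.

\paragraph{Our Setting.}
We consider \probnamelong (\probname), which goes back to Mattei et al.~\cite{mattei}. Every challenger offers a list of prices, each with a resulting probability of losing to the initial champ. The question is whether a budget $B$ suffices to make the product of these probabilities at least a threshold $t$. We use the model of Chaudhary, Molter, and Zehavi~\cite{cmz}, in which prices and probabilities are written in binary. Mattei et al.\ gave a pseudo-polynomial algorithm, and Chaudhary et al.\ proved the following.\footnote{Theorem numbers and descriptions of proofs in~\cite{cmz} refer to its arXiv version.}
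\begin{itemize}
\item \probname is weakly NP-hard, and it is W[1]-hard with the number of players as the parameter~\cite[Theorem~6]{cmz}. This is their main hardness theorem.
\item \probname is fixed-parameter tractable in the number of distinct bribe values, and also in the number of distinct probability values~\cite[Section~4]{cmz}.
\end{itemize}

Their hardness proof has three stages. The first reduces \textsc{Small $k$-Sum}~\cite{alw} to \PK by adapting a construction of Halman et al.~\cite{halman}. A number $s$ becomes an item of profit $(1-s/T^2)^{-1}$, where $T$ is the target sum, and correctness is shown by taking logarithms and bounding the tails of their Maclaurin series in both directions. The second stage applies color coding to obtain a multicolored version of \PK. The third turns colors into challengers.

\paragraph{Our Contribution.}
In \cref{sec:hardness} we replace these stages with a single polynomial-time many-one reduction, which yields both parts of the theorem.
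\begin{itemize}
\item \probname is weakly NP-hard and W[1]-hard in the number of players, even when all challengers have the same bribe vector (\cref{thm:main}).
\end{itemize}
The idea is to let the probability be an \emph{affine} function of the price: a bribe of $b$ buys the probability $\frac12(1+b/B^2)$. Multiplying out shows that the threshold $2^{-k}(1+1/B)$ is reached against $k$ challengers precisely when the budget is spent to the last unit. Spending a budget exactly is a subset sum problem, and it encodes exact cover in the usual way. No logarithms occur. Color coding is not needed either, because an exact cover cannot use the same set twice. The only outside fact in the proof is the classical hardness of exact cover. The same numbers also reprove~\cite[Theorem~4]{cmz} in a few lines.
\begin{itemize}
\item \PK is W[1]-hard in the number of items in the knapsack (\cref{thm:pk}).
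\end{itemize}

\Cref{sec:algorithmic}, which is independent of \cref{sec:hardness}, treats the two algorithmic results together.
\begin{itemize}
\item An instance $I$ of \probname with $d$ distinct bribe values, or with $d$ distinct probability values, can be solved in $d^{O(d)}\cdot|I|^{O(1)}$ time (\cref{thm:fpt}).
\end{itemize}
Like Chaudhary et al., we use a mixed integer linear program whose fractional part is totally unimodular. Their programs group the challengers by the sets of values they offer and have $2^{O(d)}$ integer variables. Ours does no grouping and has $d$. This answers their question of whether the double-exponential running time can be improved.

\paragraph{Other Related Works.}
Several of our ingredients are borrowed. Using factors close to~$1$, with the square of the target as the scale, is the idea of the reduction in~\cite{cmz}, which follows~\cite{halman}. Our changes are the affine factors and the matching threshold, after which the classical Weierstrass product inequality does all the work. Writing sets as digit strings is due to Karp~\cite{karp}, and Downey and Fellows~\cite{df} used it to prove W[1]-hardness of subset sum with a prescribed number of summands.

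Pferschy et al.~\cite{pst} gave another proof that \PK is NP-hard, also with the aim of avoiding the calculus in~\cite{halman}. They start from \textsc{Product Partition}, use rounded logarithms as weights, and do not consider parameterized hardness. Komusiewicz and Schestag~\cite{ks} studied \textsc{Multiple-Choice Knapsack}, the additive analogue of \probname. They proved it W[1]-hard in the number of classes, likewise starting from a subset sum problem that allows repetitions. They also gave XP-algorithms for the number of distinct costs and for the number of distinct values, which count how often each cost or value is chosen, as our integer variables do. For a general treatment of mixed integer reformulations with few integer variables, see Bader et al.~\cite{bader}.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

\paragraph{Constructive Bribery.}
The players are the initial champ $e^*$ and the challengers $e_1,\ldots,e_n$. Integers are encoded in binary, and probabilities are fractions of such integers.

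\begin{definition}[Bribe Vector]
The \emph{bribe vector} $C_i$ of $e_i$ is a list of entries $(b_{ij},p_{ij})$, $j=1,\ldots,\ell_i$, with integer \emph{bribe values} $0=b_{i1}<\dots<b_{i\ell_i}$ and rational \emph{probability values} $p_{ij}\in[0,1]$. When paid $b_{ij}$, player $e_i$ loses to $e^*$ with probability $p_{ij}$.
\end{definition}

A \emph{bribery} selects one entry $j_i$ from each $C_i$. Its \emph{cost} is $\sum_i b_{ij_i}$, and the resulting \emph{winning probability} of $e^*$ is $\prod_i p_{ij_i}$.

\problemdef{\probnamelong (\probname)}
{Bribe vectors $C_1,\ldots,C_n$, a budget $B\in\mathbb{N}$, and a rational threshold $t\in[0,1]$.}
{Is there a bribery with cost at most $B$ and winning probability at least $t$?}

\paragraph{Parameterized Complexity.}
Our terminology is that of Cygan et al.~\cite{cygan}. Both of our reductions start from the following problem.

\problemdef{\EC}
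{A finite set $U$, a family $\mathcal F$ of nonempty subsets of $U$, and an integer $1\le k\le |U|$.}
{Are there $S_1,\ldots,S_k\in\mathcal F$ such that every $u\in U$ lies in exactly one $S_i$?}

\begin{theorem}[\cite{gj,df}]\label{thm:ec}
\EC is NP-hard, and it is W[1]-hard with parameter~$k$.
\end{theorem}

Indeed, the case in which all sets have three elements and $k=|U|/3$ is the NP-hard problem \textsc{Exact Cover by 3-Sets}~\cite{gj}. The case in which $\mathcal F$ consists of the closed neighborhoods of a graph on $U$ is \textsc{Perfect Code}, which is W[1]-hard with parameter $k$~\cite{df}.

\section{Hardness Results}\label{sec:hardness}

\paragraph{From Sums to Products.}
The following lemma lets a lower bound on a product test whether a sum is exact.

\begin{lemma}\label{lem:product}
Let $B$ be a positive integer, and let $b_1,\ldots,b_m$ be nonnegative integers with sum $s\le B$. Then
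\[
\prod_{i=1}^m\Bigl(1+\frac{b_i}{B^2}\Bigr)\ge 1+\frac1B
\quad\Longleftrightarrow\quad s=B.
\]
\end{lemma}

\begin{proof}
Multiply out the product. Its terms of degree at most one in the $b_i$ add up to $1+s/B^2$, and all other terms are nonnegative. This settles the case $s=B$.

Now let $s\le B-1$. The terms of degree $j$ add up to at most $(s/B^2)^j$, since each of them occurs in the expansion of that power. So the product is at most
\[
\sum_{j\ge0}\Bigl(\frac{s}{B^2}\Bigr)^j=\frac{B^2}{B^2-s}\le\frac{B^2}{B^2-B+1}<\frac{B+1}{B},
\]
where the last step is $B^3<B^3+1$.
\end{proof}

\paragraph{Hardness of \probname.}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
\probname is weakly NP-hard, and it is W[1]-hard with the number of players as the parameter. Both statements hold even if all challengers have the same bribe vector.
\end{theorem}

\begin{proof}
Let $(U,\mathcal F,k)$ be an instance of \EC with $U=\{0,\ldots,r-1\}$. Put $K=k+1$, and define
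\[
b(S)=K^r+\sum_{u\in S}K^u\quad\text{for } S\in\mathcal F,
\qquad\qquad
B=kK^r+\sum_{u\in U}K^u .
\]
Adding at most $k$ numbers $b(S)$ in base $K$ produces no carry. Digit $r$ of the sum counts the summands, and digit $u<r$ counts those whose set contains $u$. Hence, for $m\le k$ and any $S_1,\ldots,S_m\in\mathcal F$, repetitions allowed,
\begin{equation}\label{eq:digits}
\sum_{i=1}^m b(S_i)=B
\quad\Longleftrightarrow\quad
m=k\text{ and every $u\in U$ lies in exactly one $S_i$.}
\end{equation}

We create $k$ challengers. The bribe vector of each consists of the entries
\[
\Bigl(b,\ \frac12\Bigl(1+\frac{b}{B^2}\Bigr)\Bigr)
\qquad\text{for } b\in\{0\}\cup\{b(S)\mid S\in\mathcal F\},
\]
in increasing order of $b$. Since $b\le B$, the probability values lie in $[\frac12,1]$. The budget is $B$, and the threshold is $t=2^{-k}(1+1/B)$. All numbers have $O(r\log K)$ bits, so the construction takes polynomial time.

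A bribery that pays $b_1,\ldots,b_k$ has winning probability $2^{-k}\prod_i(1+b_i/B^2)$. By \cref{lem:product}, it is a solution if and only if its cost is exactly $B$. Its nonzero payments are at most $k$ numbers of the form $b(S)$, and they can be chosen freely. By~\eqref{eq:digits}, a bribery of cost exactly $B$ therefore exists if and only if $(U,\mathcal F,k)$ is a yes-instance. There are $k+1$ players, so both hardness claims follow from \cref{thm:ec}.
\end{proof}

The NP-hardness is called weak because the problem has a pseudo-polynomial algorithm~\cite{mattei}. Chaudhary et al.~\cite[Theorem~7]{cmz} transfer the W[1]-hardness to bribery in cup tournaments by adding dummy players, and their reduction applies unchanged to our instances.

\paragraph{Parameterized Hardness of Product Knapsack.}
This problem was not needed above, but its hardness follows from the same numbers.

\problemdef{\PK}
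{Items with weights and profits in $\mathbb N$, a capacity $C\in\mathbb N$, and a target $V\in\mathbb N$.}
{Is there a set of items whose weights sum to at most $C$ and whose profits multiply to at least $V$?}

\begin{theorem}\label{thm:pk}
\PK is W[1]-hard with the number $k$ of items in the knapsack as the parameter, even if no $k+1$ items fit and every solution has exactly $k$ items.
\end{theorem}

\begin{proof}
Take $K$, $b(S)$, and $B$ from the proof of \cref{thm:main}. Each $S\in\mathcal F$ becomes an item of weight $b(S)$ and profit $B^2+b(S)$. Let $C=B$ and $V=B^{2k}+B^{2k-1}$. Since $b(S)\ge K^r$ and $B<(k+1)K^r$, at most $k$ items fit. The profits of items $S_1,\ldots,S_m$ multiply to $B^{2m}\prod_i(1+b(S_i)/B^2)$.

$(\Rightarrow)$: The $k$ sets of an exact cover are distinct, and they have total weight $B$ by~\eqref{eq:digits}. By \cref{lem:product}, their profits multiply to at least $B^{2k}(1+1/B)=V$.

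$(\Leftarrow)$: A solution $S_1,\ldots,S_m$ has $m\le k$, so $\prod_i(1+b(S_i)/B^2)\ge V/B^{2m}\ge 1+1/B$. By \cref{lem:product}, its weight is $B$. By~\eqref{eq:digits}, it is an exact cover and $m=k$.
\end{proof}

\section{Algorithmic Results}\label{sec:algorithmic}

We use the following bound for mixed integer linear programs (MILPs).

\begin{theorem}[\cite{lenstra,kannan}; see also~\cite{dadush}]\label{thm:milp}
Feasibility of a rational MILP of encoding length $N$, with $d$ integer variables and any number of fractional variables, can be decided in $d^{O(d)}\cdot N^{O(1)}$ time.
\end{theorem}

\paragraph{Number of Distinct Bribe or Probability Values.}
One program handles both parameters.

\begin{theorem}\label{thm:fpt}
An instance $I$ of \probname can be solved in $d^{O(d)}\cdot|I|^{O(1)}$ time, where $d$ is either the number of distinct bribe values or the number of distinct probability values.
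\end{theorem}

\begin{proof}
If $t=0$, the answer is yes. Otherwise, discard all entries with probability value $0$, and answer no if some challenger has no entry left.

We first make the threshold condition linear with rational coefficients. Let $Q$ be the product of the denominators of $t$ and of all $p_{ij}$, and let $\varepsilon=1/((n+2)Q)$. Logarithms can be approximated to polynomially many bits in polynomial time~\cite{brent}. So we can compute a rational $L\in[\ln t-\varepsilon,\ln t]$ and, for each probability value $p$, a rational $\lambda(p)\in[\ln p,\ln p+\varepsilon]$. Consider a bribery with winning probability $W$, and let $\Lambda=\sum_i\lambda(p_{ij_i})$. If $W\ge t$, then $\Lambda\ge\ln W\ge L$. If $W<t$, then $\ln t-\ln W\ge t-W\ge 1/Q$, because $W$ and $t$ are multiples of $1/Q$ in $(0,1]$. In that case $\Lambda\le\ln t-1/Q+n\varepsilon<L$. Thus $W\ge t$ if and only if $\Lambda\ge L$.

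The \emph{type} of an entry is its bribe value or its probability value, according to the chosen parameter. The MILP has an integer variable $x_\tau$ for each of the at most $d$ types and a fractional variable $y_{ij}\ge0$ for each entry. The constraints are
\begin{align}
&\sum_j y_{ij}=1\quad\text{for all } i,
&&\sum_{(i,j)\text{ of type }\tau}y_{ij}=x_\tau\quad\text{for all }\tau,\label{eq:assign}\\
&\sum_{i,j}b_{ij}\,y_{ij}\le B,
&&\sum_{i,j}\lambda(p_{ij})\,y_{ij}\ge L.\label{eq:goal}
\end{align}
By \cref{thm:milp}, it suffices to show that $I$ is a yes-instance if and only if the MILP is feasible.

$(\Rightarrow)$: Given a solution of $I$, set $y_{ij}=1$ on the selected entries and $y_{ij}=0$ elsewhere. Let $x_\tau$ count the selected entries of type $\tau$. All constraints hold.

$(\Leftarrow)$: Take a feasible solution and fix its integer part $x$. The vectors $y\ge0$ satisfying~\eqref{eq:assign} form a nonempty polytope. The matrix of~\eqref{eq:assign} is the incidence matrix of a bipartite multigraph on challengers and types, with one edge per entry. It is therefore totally unimodular, and all vertices of the polytope are integral~\cite[Chapter~19]{schrijver}. In one of the two sums in~\eqref{eq:goal}, the coefficients depend only on the type, so this sum is constant on the polytope. The other sum attains both its minimum and its maximum at vertices. Hence some vertex satisfies both inequalities, and this vertex is a bribery that solves $I$.
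\end{proof}

\section{Conclusion}

We reproved the three main results of Chaudhary et al.~\cite{cmz}, in slightly stronger forms.
\begin{itemize}
\item With numbers in binary, \probname is NP-hard and W[1]-hard in the number of players, already for identical challengers.
\item \probname is solvable in $d^{O(d)}\cdot|I|^{O(1)}$ time if there are $d$ distinct bribe values.
\item The same bound holds if there are $d$ distinct probability values.
\end{itemize}

The probabilities in our reduction have exponentially large denominators, so it says nothing about probabilities encoded in unary. \Cref{lem:product} does not refer to tournaments, and it may shorten other hardness proofs in which a product is maximized under a budget. Finally, the algorithm relies on the winning probability being a single product with one factor per challenger. This fails in cup tournaments, and we do not address the question from~\cite{cmz} of whether the algorithms extend to them.

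\end{document}
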